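\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SL}{\mathcal{L}_{\mathrm{ST}}}
\newcommand{\TL}{\mathcal{L}_{\mathrm{TE}}}
\newcommand{\fte}{f_{\mathrm{teacher}}}
\newcommand{\fst}{f_{\mathrm{student}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vspan}{span}

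\title{Weak-to-Strong Generalization in Random Feature Networks, Simply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{medvedev} proved that a wide random feature network, trained with early stopping on the labels of a narrow one, can have a vanishing fraction of its teacher's error. We give a much shorter proof. The error of an optimal teacher lies in the null space of the teacher's own kernel. That kernel is a sample average of the student's kernel, so the student learns the error slowly.

For ReLU networks with $m$ teacher units, this yields their theorem in about a page. Up to logarithms, it also improves the ratio of student to teacher error from $m^{-1/2}$ to $m^{-1}$. Their separation exponent $1.49$ in dimension above $200$, which assumed Gaussian universality, becomes an unconditional $1.95$. The same orthogonality gives short proofs of their quadratic separation for linear networks and of their general feature alignment bound, whose rank hypothesis we correct.
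\end{abstract}

\section{Introduction}

That a learner may end up better than its instructor is one of the oldest observations in machine learning, going back to the checkers program of \citet{samuel}. \citet{burns} found the same effect between two language models and called it \emph{weak-to-strong generalization}. \citet{medvedev} then showed that width alone can produce it. Their teacher and student are two-layer networks with random bottom layers drawn from the same distribution. The narrow teacher is fit to the truth, the wide student is fit to the teacher and stopped early, and the student's error $\SL$ comes out far below the teacher's error $\TL$.

Their proof for ReLU networks has several stages. It cuts the spectrum of the student's kernel at an index $S$ and, by diagonalizing a product of projections, bounds the gain through a feature alignment $\kappa_S$. It estimates $\kappa_S$ by combining a Bernstein inequality in Hilbert space with a smallest singular value bound, and then optimizes over $S$. Finally, it uses a Gaussian Universality Ansatz to bound $\TL$ from below.

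Is all of this needed? Can one see directly why a student does not copy the mistakes of a teacher built from the same kind of features?

We show that one can. Let $\cK$ be the student's kernel, let $\hK$ be the kernel of the teacher's $m$ units, and let the target have norm one and lie in the span of eigenfunctions of $\cK$ with eigenvalues at least $\lambda$. A two-line argument shows that at every stopping time $T$,
\[
  \sqrt{\SL}\;\le\; e^{-\lambda T}+T\,\norm{\cK-\hK}_{\mathrm{op}}\sqrt{\TL}.
\]
Since $\hK$ is an average of $m$ independent terms with mean $\cK$, \textbf{weak-to-strong generalization follows from the law of large numbers}. To absorb the first term we need only that $\TL$ is at least polynomially small, and this follows from Markov's inequality. No alignment quantity, optimized cutoff or random matrix theorem is involved.

The argument proves the ReLU theorem of \citet[Theorem~3.1]{medvedev} in a stronger form: \textbf{$\SL=\tilde O(\TL/m)$, and $\SL=O(\TL^{1.95})$ for $d>200$, with no universality assumption} (Theorem~\ref{thm:relu}). From the same starting point we obtain their theorem for \textbf{linear networks, now as $\SL\le 250\,\TL^2$} (Theorem~\ref{thm:linear}). They derive both theorems from a deterministic alignment bound, their Theorem~6.5. We do not need that bound, but we give it a short proof too (Theorem~\ref{thm:align}).

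\paragraph{Asymptotic Notation.} Subscripts on $O$, $\Omega$ and $\Theta$ list the parameters on which the hidden constants may depend. A tilde also hides logarithmic factors.

\section{Random Features and the Weak-to-Strong Setup}\label{sec:setup}

We use the setup of \citet{medvedev}. Inputs $x\in\R^d$ have law $\cD$, and norms and inner products of functions are those of $L^2(\cD)$. The loss of a predictor $f$ is $\norm{f-f^*}^2$, where $f^*$ is the target.

\paragraph{The Teacher.} The teacher has features $g_1,\dots,g_m$ with span $V$. Its predictor $\fte=\sum_i w_ig_i$ minimizes the loss over $V$. We write
\[
  r=f^*-\fte,\qquad \TL=\norm{r}^2,\qquad \hK=\frac1m\sum_{i=1}^m g_i\otimes g_i,
\]
where $g\otimes g$ is the operator $f\mapsto\ip{g}{f}g$. In a random feature network, $g_i(x)=\sigma(\ip{u_i}{x})$ for an activation $\sigma$ and i.i.d.\ weights $u_i$.

\paragraph{The Student.} The student is described by a kernel operator $\cK$ with orthonormal eigenfunctions $e_1,e_2,\dots$ and eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$. A finite list of eigenvalues is padded with zeros. All our functions, including the $g_i$, lie in the closed span of the $e_j$, and we write $r_j=\ip{r}{e_j}$ and $f^*_j=\ip{f^*}{e_j}$. The student starts at zero and follows the gradient flow $\dot f=-\cK(f-\fte)$ until time $T$, so
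\[
  \fst=(I-e^{-T\cK})\fte,\qquad \SL=\norm{\fst-f^*}^2 .
\]
For an infinitely wide student with the teacher's feature distribution, $\cK=\E[g_1\otimes g_1]=\E\hK$. Whenever $\SL/\TL\to0$, the Performance Gap Recovered (PGR) of \citet{burns} tends to $1$.

\begin{condition}[Ground Truth]\label{cond:target}
$f^*\in\vspan(e_1,\dots,e_K)$.
\end{condition}

\paragraph{Two Models.} In both models below the student is infinitely wide.

\begin{model}[ReLU Network]\label{mod:relu}
Here $\sigma(z)=\max(z,0)$, and $x$ and the $u_i$ are uniform on $\mathbb S^{d-1}$, with $d\ge2$.\footnote{The case $d=1$ is degenerate: there are only two possible features, and a teacher that has drawn both has no error.}
\end{model}

\begin{model}[Linear Network]\label{mod:linear}
Here $\sigma(z)=z$, $u_i\sim N(0,I_d)$ and $x\sim N(0,\mathrm{diag}(\psi_1,\dots,\psi_d))$, with $\psi_1\ge\dots\ge\psi_d>0$. Thus $e_j(x)=x_j/\sqrt{\psi_j}$, $\lambda_j=\psi_j$ and $\ip{g_i}{e_j}=\sqrt{\psi_j}\,u_{ij}$.
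\end{model}

The original ReLU theorem has a conditional part. To recover every clause of it, we record the assumption in the form used in its proof \citep[Appendices~E and~G]{medvedev}.

\begin{condition}[Gaussian Universality Ansatz]\label{cond:ansatz}
Up to constant factors, $\TL$ equals $\sum_j\frac{\nu}{\lambda_j+\nu}(f_j^*)^2$, where $\nu>0$ solves $\sum_j\frac{\lambda_j}{\lambda_j+\nu}=m$.
\end{condition}

\section{Quantifying the Weak-to-Strong Gain}

We begin with ReLU networks.

\begin{theorem}[Weak-to-Strong Generalization for ReLU Networks]\label{thm:relu}
In Model~\ref{mod:relu}, let $f^*$ be the sum of a linear function and an even polynomial of degree at most $k$, with $\norm{f^*}=1$. For every $m\ge2$ there is a deterministic stopping time $T=\Theta_{d,k}(\log m)$ such that, with probability at least $1-2/m$,
\begin{equation}\label{eq:relu}
  \SL=O_{d,k}\Bigl(\frac{\log^3 m}{m}\,\TL\Bigr)
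  \qquad\text{and}\qquad
  \TL=\Omega_{d,k}\bigl(m^{-1-\frac{9}{d-1}}\bigr).
\end{equation}
In particular, $\SL/\TL\to0$ and $\mathrm{PGR}\to1$ in probability as $m\to\infty$. On the same event,
\[
  \SL=O_{d,k,\gamma}(\TL^{\gamma})\qquad\text{for every }1\le\gamma<2-\frac{9}{d+8}.
\]
If Condition~\ref{cond:ansatz} is assumed as well, the bound on the teacher improves to $\TL=\Omega_{d,k}(m^{-1-3/(d-1)})$, which is $\Omega_{d,k}(m^{-1.02})$ for $d>200$.
\end{theorem}

The proof is in Appendix~\ref{app:relu}. The last sentence recovers the conditional bound on $\TL$ in Theorem~3.1 of \citet{medvedev}. The other clauses compare as follows, with constants depending on $d$ and $k$ omitted.

\begin{center}
\begin{tabular}{lll}
\toprule
 & \citet{medvedev} & Theorem~\ref{thm:relu}\\
\midrule
Teacher size & $m\ge\Theta(d^{2k})$ & $m\ge2$\\
Failure probability & $3/m$ & $2/m$\\
Bound on $\SL/\TL$ & $(\log^2m+\log^2\TL)/\sqrt m$ & $(\log^3m)/m$\\
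$T=O(\log m)$ & under the Ansatz & unconditional\\
Exponent for $d>200$ & $1.49$, under the Ansatz & $1.95$, unconditional\\
\bottomrule
\end{tabular}
\end{center}

The exponent $1.49$ now holds for all $d\ge10$. For linear networks the exponent reaches $2$.

\begin{theorem}[Weak-to-Strong Generalization for Linear Networks]\label{thm:linear}
In Model~\ref{mod:linear}, let $d=k+m^{3/2}$ with $m\ge40k$, and let $\psi_j=1$ for $j\le k$ and $\psi_j=1/m$ for $j>k$. Let $f^*$ be a linear function of $x_1,\dots,x_k$ with $\norm{f^*}=1$, and let $T=\log m$. With probability at least $1-4e^{-m/32}$,
\[
  \SL\le\frac{25}{\sqrt m}\,\TL\le250\,\TL^2 .
\]
\end{theorem}

If $d>k+8000k^3$, then $m>400k^2$, and the failure probabilities over all such $m$ sum to less than $0.01$. So this contains Theorem~3.2 of \citet{medvedev}, and it removes the factor $k$ and the logarithms from their bound $\tilde O(k\TL^2)$. By their lower bound $\SL\ge\frac34\TL^2$, it is tight up to an absolute constant. The proof is in Appendix~\ref{app:linear}.

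\section{Why Does the Student Not Learn the Teacher's Error?}\label{sec:why}

Substituting $\fte=f^*-r$ into the formula for the student gives
\begin{equation}\label{eq:split}
  f^*-\fst=e^{-T\cK}f^*+(I-e^{-T\cK})\,r .
\end{equation}
The first term is the part of the target that the student has yet to learn, and it decays exponentially in $T$. The second is the part of the teacher's error that the student has copied, and it grows at speed at most $\norm{\cK r}$.

The teacher is the orthogonal projection of $f^*$ onto $V$. Hence
\begin{equation}\label{eq:normal}
  \ip{g_i}{r}=0\ \text{ for all } i,\qquad\text{so}\qquad \hK r=0\quad\text{and}\quad\cK r=(\cK-\hK)\,r .
\end{equation}
A network with the teacher's features would make no progress at all on the labels $r$. The student's kernel is close to the teacher's, so the student makes very little. In the ReLU model it learns the target in time of order $\log m$, but it needs time at least of order $\sqrt m$, up to logarithms, to learn $r$. The complicated dependence of $r$ on the features does not matter, because the norm of $\cK-\hK$ controls all directions at once.

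\section{General Results}\label{sec:general}

The results of this section are deterministic and hold for arbitrary teacher features and student kernel. They are proved in Appendix~\ref{app:general}.

\subsection{Bounds on the Student and Teacher Errors}

The first result makes the preceding discussion precise.

\begin{theorem}[Improvement from Kernel Approximation]\label{thm:kernel}
Under Condition~\ref{cond:target}, for every $T>0$,
\[
  \sqrt{\SL}\le e^{-\lambda_KT}\norm{f^*}+T\,\norm{\cK-\hK}_{\mathrm{op}}\sqrt{\TL}.
\]
\end{theorem}

To compare the first term with $\sqrt{\TL}$, we need to know that the teacher is not too accurate. Fitting the target requires weights of a certain size, and those weights create error in directions where the target vanishes.

\begin{lemma}[Lower Bound on the Teacher Error]\label{lem:teacher}
Let $\norm{f^*}=1$ and $y=(\ip{g_i}{f^*})_{i\le m}$. Let $R$ be an orthogonal projection with $Rf^*=0$, and let $b>0$ satisfy $\norm{R\sum_ia_ig_i}^2\ge b\norm{a}^2$ for all $a\in\R^m$. Then
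\[
  \TL\ge\frac{b}{b+\norm{y}^2}.
\]
\end{lemma}

\subsection{The Feature Alignment Bound}

This subsection is not used for Theorems~\ref{thm:relu} and~\ref{thm:linear}. Let $P_S$ be the orthogonal projection onto $\vspan(e_1,\dots,e_S)$. Let $A_S$ and $B_S$ be the Gram matrices of $(P_Sg_i)_{i\le m}$ and $((I-P_S)g_i)_{i\le m}$. With $+$ denoting the pseudoinverse, the feature alignment of \citet{medvedev} is
\[
  \kappa_S=\Bigl(1+\bigl\lVert(\sqrt{A_S})^+B_S(\sqrt{A_S})^+\bigr\rVert_{\mathrm{op}}\Bigr)^{-1}.
\]

\begin{theorem}[Improvement from Feature Alignment]\label{thm:align}
Under Condition~\ref{cond:target}, let $S\ge K$ be such that $f^*\in P_SV$, as is the case whenever $\rank A_S=S$. Then for every $T>0$,
\[
  \SL\le\bigl(1-(1-\lambda_{S+1}^2T^2)\kappa_S\bigr)\TL+\frac{e^{-\lambda_KT}}{2-e^{-\lambda_KT}}\norm{f^*}^2 .
\]
\end{theorem}

\begin{remark}[The Rank Hypothesis]
This is the inequality of \citet[Theorem~6.5]{medvedev}, with the same constants. There it is asserted for all $S\ge K$ assuming only $\rank A_K=K$, and in that form it is false. Take $(\lambda_1,\lambda_2,\lambda_3)=(2,1,0)$, $f^*=e_1$, $K=m=1$ and $g_1=e_1+e_2$. Then $\rank A_1=1$ and $\kappa_2=1$, so the bound for $S=2$ tends to $0$ as $T\to\infty$, whereas $\SL\to\TL=1/2$.

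The hypothesis $f^*\in P_SV$ is the one their proof uses. It follows from their rank condition when $S=K$. It also costs nothing in their applications, since their estimates of $\kappa_S$ already require the $S$th eigenvalue of $A_S$ to be positive.
\end{remark}

\section{Related Work}

\paragraph{Theory of Weak-to-Strong Generalization.} The setting, the theorems reproved here and the spectral view of early stopping in this setting are due to \citet{medvedev}. We know of no other proof of their ReLU theorem. The closest later work is by \citet{oliveira}, who study the same model as $d\to\infty$ with $m$ a power of $d$. They derive deterministic equivalents for both errors and find a quadratic gain for pure harmonic targets. Transferring this to the ReLU network rests on a universality assumption. Their asymptotics are finer than our bounds, while \eqref{eq:relu} concerns the network itself in fixed dimension. \citet{wu} use deterministic equivalents to obtain improved scaling laws for ridge-regularized random features. \citet{charikar} bound the gain from below by the student's misfit to the teacher, and \citet{zeinalpour} obtain a gain without early stopping by limiting the student's samples or width.

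\paragraph{Origins of the Techniques.} Subtracting an empirical covariance that vanishes on the orthogonal complement of the sample, as in \eqref{eq:normal}, is a known device. Versions of it appear in randomized low-rank approximation \citep{drineas}, in subspace learning \citep{rudi} and in the bias bound for minimum norm interpolation \citep{bartlett}. Our observation is that, with features in the role of samples, it accounts for weak-to-strong generalization.

The plan of our lower bound on $\TL$, which plays the size of the weights against a high-frequency Gram matrix, appears in \citet{mao}. They treat separated deterministic weights using localized polynomial kernels. For random weights we replace that step by a second moment calculation. Gram matrices of high-degree harmonics were shown to be close to the identity, in growing dimension, by \citet{ghorbani}. In the proof of Theorem~\ref{thm:align}, the first step is a form of the Aubin--Nitsche duality argument \citep[see][]{ciarlet}. The second step follows \citet{medvedev}, and the scalar inequality \eqref{eq:scalar} is theirs.

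\section{Conclusion}

An optimal teacher's error is invisible to its own kernel, and so nearly invisible to any kernel close to it. This is enough to prove weak-to-strong generalization for ReLU random features, with an exponent that tends to the optimal value $2$ as $d$ grows. Our argument does not decide whether the exponent $2$ is attained in a fixed dimension.

\begin{thebibliography}{99}\small

\bibitem[Bach(2017)]{bach}
F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{Journal of Machine Learning Research}, 18, 2017.

\bibitem[Bartlett et~al.(2020)]{bartlett}
P.~L. Bartlett, P.~M. Long, G.~Lugosi, and A.~Tsigler. Benign overfitting in linear regression. \emph{Proceedings of the National Academy of Sciences}, 117(48), 2020.

\bibitem[Burns et~al.(2024)]{burns}
C.~Burns et~al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. In \emph{International Conference on Machine Learning}, 2024.

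\bibitem[Charikar et~al.(2024)]{charikar}
M.~Charikar, C.~Pabbaraju, and K.~Shiragur. Quantifying the gain in weak-to-strong generalization. In \emph{Advances in Neural Information Processing Systems}, 2024.

\bibitem[Ciarlet(1978)]{ciarlet}
P.~G. Ciarlet. \emph{The Finite Element Method for Elliptic Problems}. North-Holland, 1978.

\bibitem[Drineas et~al.(2006)]{drineas}
P.~Drineas, R.~Kannan, and M.~W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. \emph{SIAM Journal on Computing}, 36(1), 2006.

\bibitem[Ghorbani et~al.(2021)]{ghorbani}
B.~Ghorbani, S.~Mei, T.~Misiakiewicz, and A.~Montanari. Linearized two-layers neural networks in high dimension. \emph{Annals of Statistics}, 49(2), 2021.

\bibitem[Mao and Xu(2025)]{mao}
T.~Mao and J.~Xu. Configuration-dependent lower bounds for approximation by shallow ReLU$^k$ networks on the sphere. arXiv:2510.04060, 2025.

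\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press, 1989.

\bibitem[Medvedev et~al.(2025)]{medvedev}
M.~Medvedev, K.~Lyu, D.~Yu, S.~Arora, Z.~Li, and N.~Srebro. Weak-to-strong generalization even in random feature networks, provably. arXiv:2503.02877, 2025.

\bibitem[Oliveira and Paquette(2026)]{oliveira}
D.~Oliveira and E.~Paquette. Quadratic weak-to-strong generalization in random feature networks via random matrix theory. arXiv:2610.09044, 2026.

\bibitem[Rudi et~al.(2013)]{rudi}
A.~Rudi, G.~D. Canas, and L.~Rosasco. On the sample complexity of subspace learning. In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem[Samuel(1959)]{samuel}
A.~L. Samuel. Some studies in machine learning using the game of checkers. \emph{IBM Journal of Research and Development}, 3(3), 1959.

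\bibitem[Vershynin(2012)]{vershynin}
R.~Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem[Wu et~al.(2026)]{wu}
D.~Wu, L.~Chen, T.~Misiakiewicz, and M.~Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.

\bibitem[Zeinalpour and Najafi(2026)]{zeinalpour}
M.~Zeinalpour and A.~Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the General Results}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
The first term of \eqref{eq:split} has norm at most $e^{-\lambda_KT}\norm{f^*}$. For the second, $0\le1-e^{-T\lambda_j}\le T\lambda_j$ and \eqref{eq:normal} give
\[
  \norm{(I-e^{-T\cK})r}\le T\norm{\cK r}=T\norm{(\cK-\hK)r}\le T\,\norm{\cK-\hK}_{\mathrm{op}}\norm{r}.\qedhere
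\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:teacher}]
Since $Rr=-R\fte$, the teacher's weights satisfy $\norm{w}\le\norm{Rr}/\sqrt b$. By Cauchy--Schwarz,
\[
  1=\ip{f^*}{r}+\ip{y}{w}\le\norm{(I-R)r}+\frac{\norm{y}}{\sqrt b}\norm{Rr}\le\sqrt{1+\norm{y}^2/b}\;\norm{r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:align}]
We drop the subscript $S$ from $P$, $A$, $B$ and $\kappa$.

\emph{Step 1: the teacher's error in the top eigenspace.} Let $p=Pr=f^*-P\fte$. By hypothesis $p=Pv$ for some $v=\sum_ia_ig_i$. The component of $a$ in $\ker A$ does not affect $Pv$, so we may assume $a=(\sqrt A)^+\sqrt A\,a$. The definition of $\kappa$ then gives $a^\top Ba\le(\kappa^{-1}-1)\,a^\top Aa$, that is, $\kappa\norm{v}^2\le\norm{p}^2$. Since $\ip{p}{v}=\norm{p}^2$,
\[
  \norm{p-\kappa v}^2=(1-2\kappa)\norm{p}^2+\kappa^2\norm{v}^2\le(1-\kappa)\norm{p}^2 .
\]
By \eqref{eq:normal}, $r\perp v$. Hence $\norm{p}^2=\ip{r}{p-\kappa v}\le\sqrt{1-\kappa}\,\norm{r}\norm{p}$, and so $\norm{p}^2\le(1-\kappa)\TL$.

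\emph{Step 2: early stopping.} By \eqref{eq:split}, $\SL=\sum_j(c_jf_j^*+(1-c_j)r_j)^2$ with $c_j=e^{-\lambda_jT}$. Because $c_j(2-c_j)+(1-c_j)^2=1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:scalar}
  \bigl(c_jf_j^*+(1-c_j)r_j\bigr)^2\le\frac{c_j}{2-c_j}(f_j^*)^2+r_j^2 .
\end{equation}
We use this for $j\le S$, noting that $c_j\le c_K$ whenever $f_j^*\ne0$. For $j>S$ the $j$th term is at most $\theta r_j^2$, where $\theta=\min(1,\lambda_{S+1}^2T^2)$. Summing and applying Step~1,
\[
  \SL-\frac{c_K}{2-c_K}\norm{f^*}^2\le\theta\TL+(1-\theta)\norm{p}^2\le\bigl(1-(1-\theta)\kappa\bigr)\TL .
\]
Since $\theta\le\lambda_{S+1}^2T^2$, the theorem follows.
\end{proof}

\section{The Case of Linear Networks}\label{app:linear}

We use one standard fact \citep[Corollary~5.35]{vershynin}. If a $p\times q$ matrix with $p\ge q$ has independent $N(0,1)$ entries and $t\ge0$, then with probability at least $1-2e^{-t^2/2}$ each of its $q$ singular values $s$ satisfies
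\begin{equation}\label{eq:gauss}
  |s-\sqrt p\,|\le\sqrt q+t .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $n=m^{3/2}$. Split the matrix with rows $u_i$ into $U_1\in\R^{m\times k}$ and $U_2\in\R^{m\times n}$, and split the coordinates of $r$ into $r'\in\R^k$ and $r''\in\R^n$. Apply \eqref{eq:gauss} to $U_1$ and $U_2^\top$ with $t=\sqrt m/4$. Since $m\ge40k$, with probability at least $1-4e^{-m/32}$ all singular values of $U_1/\sqrt m$ and $U_2^\top/\sqrt n$ lie in $[\frac12,\frac32]$. We work on this event.

\emph{The teacher.} Apply Lemma~\ref{lem:teacher} with $R$ the projection onto $\vspan(e_{k+1},\dots,e_d)$. We have $\norm{R\sum_ia_ig_i}^2=\norm{U_2^\top a}^2/m$, so we may take $b=n/(4m)=\sqrt m/4$. Also $y=U_1(f_j^*)_{j\le k}$, so $\norm{y}^2\le9m/4$. Therefore $\TL\ge1/(10\sqrt m)$.

\emph{The student.} Here \eqref{eq:normal} reads $U_1r'=-m^{-1/2}U_2r''$, so $\norm{r'}\le3m^{-1/4}\norm{r''}$. By \eqref{eq:split},
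\[
  \sqrt{\SL}\le e^{-T}+\norm{r'}+\frac Tm\norm{r''}\le\frac1m+4m^{-1/4}\sqrt{\TL}\le5m^{-1/4}\sqrt{\TL},
\]
where the last step uses $\TL\ge1/(10\sqrt m)\ge m^{-3/2}$. Squaring and using $m^{-1/2}\le10\,\TL$ completes the proof.
\end{proof}

\section{The Case of ReLU Networks}\label{app:relu}

We use two standard results.

\paragraph{Bounded Differences \citep{mcdiarmid}.} If $F$ is a function of $m$ independent variables and changing any one of them changes $F$ by at most $c$, then $\Pr(F>\E F+t)\le\exp(-2t^2/(mc^2))$ for $t\ge0$.

\paragraph{Harmonic Expansion of the ReLU \citep[Appendix~D]{bach}.} Let $Y_{\ell,1},\dots,Y_{\ell,N_\ell}$ be an orthonormal basis of the spherical harmonics of degree $\ell$ on $\mathbb S^{d-1}$. Then $N_\ell=\Theta_d(\ell^{d-2})$ for $\ell\ge1$, and for every unit vector $u$,
\[
  \sum_sY_{\ell,s}(u)^2=N_\ell,\qquad
  \max(\ip{u}{\cdot},0)=\sum_{\ell,s}\sigma_\ell\,Y_{\ell,s}(u)\,Y_{\ell,s}.
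\]
The coefficient $\sigma_\ell$ vanishes exactly for odd $\ell\ge3$, and $\sigma_\ell^2=\Theta_d(\ell^{-d-2})$ for even $\ell\ge2$. Thus the $e_j$ are the harmonics of degree one or of even degree, with eigenvalues $\sigma_\ell^2$.

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Constants may depend on $d$ and $k$. Note that $\norm{g_i}\le1$. The target is a combination of harmonics of degree one or of even degree at most $k$, so Condition~\ref{cond:target} holds for some $K=K(d,k)$ with $\lambda_K>0$.

\emph{Step 1: the kernels are close.} Let $\Delta$ be the Hilbert--Schmidt norm of $\hK-\cK$, which bounds its operator norm. The operators $g_i\otimes g_i$ are independent, with mean $\cK$ and Hilbert--Schmidt norm at most $1$. So $\E\Delta^2\le1/m$, and changing one $u_i$ changes $\Delta$ by at most $2/m$. By bounded differences, with probability at least $1-1/m$,
\[
  \Delta\le\frac{1+\sqrt{2\log m}}{\sqrt m}.
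\]

\emph{Step 2: the teacher's error is not too small.} Let $R$ project onto the harmonics of even degree in $(k,J]$, and let $N$ be their number. Since $N_\ell=\Theta(\ell^{d-2})$, we can choose $J=O(m^{3/(d-1)})$ so that $N\ge4m^3$. Let $Z\in\R^{m\times N}$ be the matrix whose row $z_i$ lists the values of these harmonics at $u_i$. Then $\norm{z_i}^2=N$ and $\E[z_iz_i^\top]=I$, so $\E\ip{z_i}{z_j}^2=N$ for $i\ne j$. Consequently
\[
  \E\,\norm{ZZ^\top/N-I}_F^2=\frac{m(m-1)}{N}\le\frac1{4m}.
\]
By Markov's inequality, with probability at least $1-1/m$ this Frobenius norm is at most $\frac12$, and then $ZZ^\top\succeq\frac N2I$. On that event, for all $a\in\R^m$,
\[
  \Bigl\lVert R\sum_ia_ig_i\Bigr\rVert^2\ge\Omega(J^{-d-2})\,\norm{Z^\top a}^2\ge\Omega(m^3J^{-d-2})\,\norm{a}^2\ge\Omega\bigl(m^{-\frac9{d-1}}\bigr)\norm{a}^2 .
\]
As $\norm{y}^2\le m$, Lemma~\ref{lem:teacher} gives $\TL=\Omega(m^{-\alpha})$ with $\alpha=1+\frac9{d-1}\le10$.

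\emph{Step 3: stopping.} Take $T=6\lambda_K^{-1}\log m$. With probability at least $1-2/m$ both events hold. Then $e^{-\lambda_KT}=m^{-6}=O(\sqrt{\TL}/m)$, and Theorem~\ref{thm:kernel} gives
\[
  \sqrt{\SL}\le\bigl(O(1/m)+T\Delta\bigr)\sqrt{\TL}=O\Bigl(\frac{\log^{3/2}m}{\sqrt m}\Bigr)\sqrt{\TL}.
\]
This proves \eqref{eq:relu}. If $1\le\gamma<1+\frac1\alpha=2-\frac9{d+8}$, then $(\log^3m)/m=O_\gamma(m^{-\alpha(\gamma-1)})=O_\gamma(\TL^{\gamma-1})$, so $\SL=O_\gamma(\TL^\gamma)$.

\emph{The conditional clause.} The even degrees up to $L$ supply $\Theta(L^{d-1})$ eigenvalues of size $\Omega(L^{-d-2})$, so $\lambda_j=\Omega(j^{-1-3/(d-1)})$. The equation for $\nu$ in Condition~\ref{cond:ansatz} gives $m\ge2m\lambda_{2m}/(\lambda_{2m}+\nu)$, that is, $\nu\ge\lambda_{2m}$. Hence
\[
  \sum_j\frac{\nu}{\lambda_j+\nu}(f_j^*)^2\ge\frac{\nu}{\lambda_1+\nu}\ge\frac{\lambda_{2m}}{2\lambda_1}=\Omega\bigl(m^{-1-\frac3{d-1}}\bigr).\qedhere
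\]
\end{proof}

\begin{remark}
The Ansatz is also phrased as replacing the coordinates $\ip{g_i}{e_j}$ by independent $N(0,\lambda_j)$ variables. The conditional clause holds in that reading too. Let $R$ project onto $\vspan(e_{K+1},\dots,e_{K+16m})$. By \eqref{eq:gauss} with $t=\sqrt m$, with probability at least $1-4e^{-m/2}$ Lemma~\ref{lem:teacher} applies with $b=4m\lambda_{K+16m}$ and $\norm{y}^2\le9m$. So for $m\ge3$ the Gaussian teacher's error is $\Omega_{d,k}(m^{-1-3/(d-1)})$ on this event, and therefore also in expectation.
\end{remark}

\end{document}
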